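# The Query Cost of Approximating a Black Box by an Affine SLICE Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine SLICE (A-SLICE) models allow interactions of every order, yet membership in the class can be checked one feature at a time. This suggests that a black box could be converted into a nearby A-SLICE by inspecting its perturbation curves. We determine how far that idea can go. We study bounded black boxes of $N$ independent uniform features, under squared error with additive slack $1/N$. The competing A-SLICE models have unrestricted order, and their standardized modulation functions have a fixed Lipschitz bound $L\ge5$. With polynomially many queries, the best approximation factor is $N^{1/4}$ for finding modulation functions and $N^{1/2}$ for estimating the optimal error, up to logarithms. For every constant factor above one, both tasks take $\exp(N^{1/4+o(1)})$ queries. For estimation we obtain the whole trade-off between factor and queries, up to logarithms in the exponent. The lower bounds hold for adaptive randomized algorithms and also without a Lipschitz bound. The upper bounds count queries only.

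## 1 Introduction

**Recognizing a model class from its plots.** An ICE plot shows how a prediction responds to one feature in many contexts (Goldstein et al., 2015). Anonymous (2027) calls a model an A-SLICE if, for each feature, all centered curves lie on a segment between two functions. That paper proves that this featurewise condition is equivalent to a global formula. A fitted black box will satisfy the condition only approximately, which raises two questions. How much accuracy is lost by replacing it with the best A-SLICE? And which modulation functions should the replacement use? We call these tasks *estimation* and *distillation*.

**Existing approaches.** For generalized additive models (GAMs), the loss is a sum of Sobol' variance components and is easy to estimate by sampling (Sobol', 2001). For A-SLICE, one can fit each plot separately and add up the residuals. As with the higher-order SVD (De Lathauwer et al., 2000), this guarantees a factor $N$, because one offending interaction may appear in one plot or in all of them.

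**Allowing arbitrary queries.** We let an algorithm evaluate the black box wherever it likes. This covers ICE plots, joint perturbations, and training on points labeled by the black box. We show that the relevant parameter is about $\sqrt N$. A bounded function has almost no correlation with A-SLICE terms of much higher order, provided the modulations are Lipschitz. Terms of slightly lower order can be realized, and ensembles of them are very hard to tell apart.

**Contributions.** In the setting of the abstract, we first prove that factor $C$ requires about $\exp(N^{1/4}/\sqrt C)$ queries for estimation and $\exp(N^{1/4}/C)$ for distillation. Second, we match the estimation bound for all $C\ge2$, up to logarithms in the exponent. Third, we give a distillation algorithm with polynomially many queries and a factor within logarithms of the best possible. With such a budget, modulation functions can therefore be found within a much better factor than their error can be estimated.

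## 2 Related works

**Tensor approximation.** Fahrbach & Ghadiri (2025) show that the factor $N$ is tight for the higher-order SVD and two related algorithms. Their bounds concern particular algorithms applied to a known tensor. Krieg & Rudolf (2017) study recovery of rank-one functions from point values in the uniform norm. Dinur & Golubev (2019) test direct sums over $\mathbb F_2$. We know of no earlier query bounds for the two tasks above.

**Tolerant testing.** The closest results concern the distance of a Boolean function from juntas. Chen et al. (2024) prove mildly exponential lower bounds for non-adaptive algorithms, and Nadimpalli & Patel (2024) give nearly matching local estimators. Chen et al. (2025) improve the upper bound using adaptivity. Our lower bounds concern a different class and allow adaptivity.

**Borrowed techniques.** We use Chebyshev polynomials as in approximate inclusion–exclusion (Linial & Nisan, 1990), and a polynomial in the noise operator as a sharp filter, as in Chen et al. (2025). Our priors match moments in the manner of Cai & Low (2011). One step of our distillation algorithm is a local-ratio argument (Bar-Yehuda & Even, 1985).

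Table 1: Approximation factors with polynomially many queries.

| Result | Estimation | Distillation |
|---|---|---|
| Fitting each plot separately | $N$ | $N$ |
| Theorems 2 and 3 | $O(N^{1/2}\log N)$ | $O(N^{1/4}\log^{1/2}N)$ |
| Every algorithm (Theorem 1) | $\Omega(N^{1/2}/\log^{5/2}N)$ | $\Omega(N^{1/4}/\log^{5/4}N)$ |

## 3 Approximating a black box by Affine SLICE

**Notation.** Inner products and norms refer to the uniform measure on $[0,1]^N$. A *black box* is a measurable $f:[0,1]^N\to[-1,1]$. Algorithms may be randomized and adaptive. Each query returns an exact value of $f$, and we count queries in the worst case.

### 3.1 The two tasks

By Theorem 1 of Anonymous (2027), the A-SLICE models are exactly the functions
$$\alpha_\emptyset+\sum_{i=1}^N g_i(x_i)+\sum_{|S|\ge2}\alpha_S\prod_{i\in S}u_i(x_i)\tag{1}$$
with continuous $g_i$ and $u_i$. Shifting or rescaling a modulation function $u_i$ does not change the resulting linear space, so we standardize it. Let $\mathcal U_L$ be the set of $L$-Lipschitz functions on $[0,1]$ with mean $0$ and variance $1$. For $L=\infty$ we require only continuity.

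Let $\operatorname{err}(f,u)$ be the squared distance from $f$ to the models (1) with modulations $u=(u_1,\dots,u_N)$. Put $\operatorname{OPT}(f)=\inf_{u\in\mathcal U_L^N}\operatorname{err}(f,u)$.

**Definition 1.** An algorithm solves *$C$-estimation* if, for every black box, with probability at least $2/3$ it returns a number $\hat e$ with
$$\operatorname{OPT}(f)-1/N\le\hat e\le C\operatorname{OPT}(f)+1/N.$$
It solves *$C$-distillation* if it instead returns $u\in\mathcal U_\infty^N$ with $\operatorname{err}(f,u)\le C\operatorname{OPT}(f)+1/N$.

Distillation asks for only $N$ univariate functions. The best $g_i$ and $\alpha_S$ are supplied for free, so the number of coefficients plays no part in our lower bounds.

**The error in terms of projections.** Let $E_i$ average over $x_i$, let $U_i$ project onto $u_i$ in that coordinate, and let $Q_i=I-E_i-U_i$. Define
$$\Lambda=\sum_i(I-E_i),\qquad D_u=\sum_iQ_i,\qquad P_u=\prod_i(I-Q_i).$$
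These operators commute, and $0\preceq D_u\preceq\Lambda$. The eigenvalue of $\Lambda$ is the interaction order. We write $\Pi_j$, $\Pi_{\ge j}$ and $\Pi_{>j}$ for its spectral projections. The eigenvalue of $D_u$ counts the features in which a term departs from (1), and $P_u$ projects onto the kernel of $D_u$. Since main effects are free,
$$\operatorname{err}(f,u)=\|(I-P_u)\Pi_{\ge2}f\|^2.\tag{2}$$

### 3.2 Lower bounds

**Theorem 1.** *There are absolute constants $c>0$ and $N_0$ such that the following holds for $N\ge N_0$, $C\ge1$ and $5\le L\le\infty$. Put $s=(N/\log N)^{1/4}$.*

1. *$C$-estimation requires at least $\lfloor N^{-1}\exp(cs/\sqrt C)\rfloor$ queries.*
2. *$C$-distillation requires at least $\lfloor N^{-1}\exp(cs/C)\rfloor$ queries.*

All proofs are in Appendix A.

**The hard black boxes are ensembles.** Up to rounding, truncation and a little noise, they are sums of random A-SLICE models whose modulations are quadratics depending on an angle. At every pair of informative query points, the covariance is a bounded analytic function of that angle. Queries therefore reveal little beyond low moments of the angles in the ensemble.

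### 3.3 Upper bounds

Both algorithms rest on the following limit on the order that an A-SLICE can use.

**Proposition 1.** *Let $1\le L<\infty$ and $\lambda=1/(1080L^3\sqrt N)$. For every black box $f$, every $u\in\mathcal U_L^N$ and every $K\ge0$,*
$$\|\Pi_{>K}P_uf\|^2\le e^{2-\lambda K}.$$

**Theorem 2.** *Fix $5\le L<\infty$. For all sufficiently large $N$ and every $C>1$, both $C$-estimation and $C$-distillation can be solved with $N^{O(m)}$ non-adaptive queries, where*
$$m=1+N^{1/4}\sqrt{\frac{\log N}{C-1}}.$$

**Theorem 3.** *Fix $5\le L<\infty$. For all sufficiently large $N$, $C$-distillation with $C=O(N^{1/4}\sqrt{\log N})$ can be solved with $N^{O(1)}$ adaptive queries.*

The constants in these two theorems depend only on $L$, and both algorithms return modulations in $\mathcal U_L$. Table 1 follows from Theorems 1–3. For constant $C>1$, Theorems 1 and 2 give query complexity $\exp(N^{1/4+o(1)})$ for both tasks.

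## 4 Discussion and Conclusion

The featurewise characterization of A-SLICE has a quantitative counterpart for bounded black boxes, but polynomially many queries cannot deliver a constant factor. This separates A-SLICE from GAMs.

Several limitations remain. For distillation, our bounds match for constant factors and for polynomial budgets. In between, the exponent lies between $N^{1/4}/C$ and $N^{1/4}/\sqrt C$, up to logarithms, and we have not determined it. The upper bounds use independent features and Lipschitz modulations, and they ignore running time. The results are asymptotic and the constants are poor. Finally, the hard instances have order about $\sqrt{N/\log N}$, so they say nothing against the pairwise and three-way models that Anonymous (2027) fits to real data.

## A Theoretical results

### A.1 Proof of the lower bounds

In this section constants are absolute and $N$ is sufficiently large.

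#### A.1.1 Random A-SLICE models

The functions $e_1(t)=\sqrt3(2t-1)$ and $e_2(t)=\sqrt5(6t^2-6t+1)$ are orthonormal and have mean zero. For complex $\varphi$, put
$$v_\varphi=\cos(0.1+\varphi)\,e_1+\sin(0.1+\varphi)\,e_2,\qquad v=v_0,\qquad v^\perp=v_{\pi/2}.$$
Then $v_\varphi=v\cos\varphi+v^\perp\sin\varphi$. Direct calculation gives $|v|\le2$, $v'\ge2$, and $v_\varphi\in\mathcal U_5$ for real $|\varphi|\le0.01$. The skewness $\kappa=\mathbb Ev^3$ is positive, because
$$\mathbb Ee_1^3=\mathbb Ee_1e_2^2=0,\qquad\mathbb Ee_1^2e_2=2/\sqrt5,\qquad\mathbb Ee_2^3=2\sqrt5/7.$$

Let $k=2\lfloor c_0\sqrt{N/\log N}\rfloor$ and $n=\lfloor N/k\rfloor$, for a small constant $c_0$. Choose $k$ disjoint blocks of $n$ features, and write $\operatorname{av}_j$ for the average over the indices $i$ in block $j$. Call $x$ *regular* if, for each $q\in\{v^2-1,\ vv^\perp,\ (v^\perp)^2-1,\ v^3-\kappa\}$,
$$\max_j|\operatorname{av}_jq(x_i)|\le k^{-1/2}\qquad\text{and}\qquad\Big|\sum_j\operatorname{av}_jq(x_i)\Big|\le1.$$

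Divide the cube into cells of side $N^{-2}$, and let $\bar x$ be the center of the cell containing $x$. By Hoeffding's inequality, a uniform $x$ satisfies these conditions with halved thresholds except with probability $O(k)e^{-\Omega(n/k)}$. Rounding changes each average by $O(N^{-2})$. We may therefore fix $c_0$ so that
$$\Pr[\bar x\text{ is not regular}]\le N^{-2}.\tag{3}$$

Let $\mathcal S$ consist of the $n^k$ sets containing one feature from each block. For real $\varphi$, define
$$F_\varphi=n^{-k/2}\sum_{S\in\mathcal S}Z_S^\varphi\,v_\varphi^S,\qquad v_\varphi^S(x)=\prod_{i\in S}v_\varphi(x_i),$$
with independent standard Gaussians $Z^\varphi_S$. This is an A-SLICE with $\mathbb E\|F_\varphi\|^2=1$. Its covariance is
$$G_{x,y}(\varphi)=\prod_{j=1}^k\operatorname{av}_j\big[v_\varphi(x_i)v_\varphi(y_i)\big],$$
which extends to an entire function of $\varphi$.

#### A.1.2 First lemma

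**Lemma 1 (Bounded analytic covariance).** *There is a constant $r\in(0,0.01]$ such that $|G_{x,y}(\varphi)|\le e^4$ for all regular $x,y$ and all complex $|\varphi|\le2r$.*

*Proof.* Put
$$\xi_j=\tfrac12\operatorname{av}_j\big[v_\varphi(x_i)^2+v_\varphi(y_i)^2\big]-1,\qquad\tau_j=\tfrac12\operatorname{av}_j\big(v(x_i)-v(y_i)\big)^2.$$
The function $v_\varphi^2-1$ is a combination of the first three functions $q$. Its coefficients have total modulus $(|\cos\varphi|+|\sin\varphi|)^2\le2$. Hence $|\xi_j|\le2k^{-1/2}$ and $|\sum_j\xi_j|\le2$.

Skewness keeps $\tau_j$ away from $2$. Regularity gives $\operatorname{av}_j[v(x_i)^3+v(y_i)^3]\ge\kappa$. Since $|a^3+b^3|\le12|a+b|$ for $a,b\in[-2,2]$, we get $\operatorname{av}_j|v(x_i)+v(y_i)|\ge\kappa/12$. With $\gamma=\kappa^2/1000$, it follows that
$$\tau_j=\operatorname{av}_j\big[v(x_i)^2+v(y_i)^2\big]-\tfrac12\operatorname{av}_j\big(v(x_i)+v(y_i)\big)^2\le2+2k^{-1/2}-\frac{\kappa^2}{288}\le2-2\gamma.$$

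Because $v'\ge2$ and $v^\perp$ is Lipschitz,
$$\big(v_\varphi(t)-v_\varphi(t')\big)^2=\big(v(t)-v(t')\big)^2\big(1+O(|\varphi|)\big)$$
uniformly in $t,t'$. For small enough $r$, the $j$th factor of $G_{x,y}(\varphi)$ therefore equals $1+\xi_j-\tau_j(1+\epsilon_j)$ with $|\epsilon_j|\le\gamma/2$.

The function $\tau\mapsto|1+\xi_j-\tau(1+\epsilon_j)|$ is convex. At $\tau=0$ it equals $|1+\xi_j|$. At $\tau=2-2\gamma$ it is at most $1-\gamma+|\xi_j|$, which is at most $|1+\xi_j|$ for large $k$. Thus
$$|G_{x,y}(\varphi)|\le\prod_j|1+\xi_j|\le\exp\Big(\operatorname{Re}\sum_j\xi_j+\tfrac12\sum_j|\xi_j|^2\Big)\le e^4.\qquad\square$$

#### A.1.3 Second lemma

Let $\theta=k^{-1/2}$, and let $\delta_\varphi$ denote a unit point mass. For an integer $m\ge1$, define two measures and a number as follows.

| Task | $\mu_0$ | $\mu_1$ | $\eta$ |
|---|---|---|---|
| Estimation | $\delta_0$ | $(\delta_\theta+\delta_{-\theta})/2$ | $4m^2\theta^2/r^2$ |
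| Distillation | $\delta_\theta$ | $\delta_{-\theta}$ | $4m\theta/r$ |

**Lemma 2 (Matching moments).** *In either row there are finitely supported nonnegative measures $\nu_0,\nu_1$ on $[-r,r]$, each of mass at most $\eta$, such that $\mu_0+\nu_0$ and $\mu_1+\nu_1$ agree on polynomials of degree at most $m$.*

*Proof.* Let $p$ have degree at most $m$, with $|p|\le1$ on $[-r,r]$. Bernstein's inequality states that $|p'(t)|\le m/\sqrt{r^2-t^2}$ (Borwein & Erdélyi, 1995). So $|p'|\le2m/r$ on $[-r/2,r/2]$. A second application gives $|p''|\le8m^2/r^2$ on $[-r/4,r/4]$. Since $\theta\le r/4$, we obtain $|\int p\,d(\mu_0-\mu_1)|\le\eta$.

The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. Hence $\mu_0-\mu_1$ acts on it as a finitely supported signed measure of total variation at most $\eta$. Write that measure as $\nu_1-\nu_0$ using its positive and negative parts. $\square$

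#### A.1.4 Third lemma

**Lemma 3 (Adaptive queries).** *Consider two centered Gaussian fields on a finite set. Suppose both covariance matrices are $\succeq I/N$, and they differ entrywise by at most $\epsilon$. Then the transcripts of $T$ distinct adaptive queries have Kullback–Leibler divergence at most $N\epsilon T^2$.*

*Proof.* Condition on the algorithm's random seed. A vector of answers $y\in\mathbb R^T$ then determines the queried points. Its density under field $b$ is the Gaussian density at $y$ with the corresponding covariance submatrix $\Sigma_b$.

Put $a=N\epsilon T$. Since $\|\Sigma_0-\Sigma_1\|\le\epsilon T$, we have $\Sigma_0\preceq(1+a)\Sigma_1$ and $\Sigma_1\preceq(1+a)\Sigma_0$. The log-likelihood ratio is therefore at most
$$\tfrac a2T+\tfrac a2\,y^\top\Sigma_0^{-1}y.$$
The quadratic form is the sum of the $T$ squared standardized prediction errors. Under field $0$, each has conditional expectation $1$ given the earlier answers. So the divergence is at most $aT$. $\square$

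#### A.1.5 Proof of Theorem 1

**The black boxes.** Assume $\eta\le1$. For a finitely supported measure $\mu$, let $F_\mu=\sum_\varphi\sqrt{\mu(\{\varphi\})}\,F_\varphi$. In case $b\in\{0,1\}$, let $F=F_{\mu_b}+F_{\nu_b}$, with independent summands. At each regular cell center $z$, let $Y(z)$ be $F(z)$ plus independent Gaussian noise of variance $1/N$.

Put $B=\log N$. Define $f(x)$ to be $Y(\bar x)/B$ clipped to $[-1,1]$ if $\bar x$ is regular, and $0$ otherwise. Then $\mathbb E\|Bf-F\|^2=O(1/N)$, since each of the four changes is that small:

- The noise has variance $1/N$.
- Rounding changes $v_\varphi^S$ by $O(kN^{-2})$ in norm, and the coefficients are independent.
- By Lemma 1, $Y(z)$ has variance $O(1)$, so clipping at $B$ contributes $e^{-\Omega(B^2)}$.
- We have $\mathbb E_xG_{x,x}(\varphi)^2=(1+O(1/n))^k=O(1)$. By Cauchy–Schwarz and (3), irregular cells contribute $O(1/N)$.

Also $\mathbb E\|F_{\nu_b}\|^2\le\eta$ and $\eta\ge1/N$. A standard Gaussian has modulus at least $1/4$ with probability above $0.8$. By Markov's inequality and the law of large numbers, there is a constant $c_1\ge1$ such that both of the following hold with probability at least $0.98$:

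(a) $\|Bf-F_{\mu_b}\|^2\le c_1\eta$.

(b) For each atom $\varphi$ of $\mu_b$, at least three quarters of the sets $S$ have $|Z_S^\varphi|\ge1/4$.

Take $m$ to be the largest integer with $c_1\eta\le10^{-4}/C$. Then $m+1=\Omega(s/\sqrt C)$ for estimation and $m+1=\Omega(s/C)$ for distillation. If $m=0$, the claimed bound is zero, so assume $m\ge1$. We show that, on (a) and (b), a correct output determines $b$.

**Estimation.** If $b=0$, then $F_{\mu_0}$ is an A-SLICE with modulations in $\mathcal U_5$. Hence $B^2\hat e\le10^{-4}+B^2/N$.

If $b=1$, split each $S$ into two halves and regard functions of $x_S$ as matrices. The $S$-component of any A-SLICE has rank at most one. On each half, the products of $v_\theta$ and of $v_{-\theta}$ are unit vectors with inner product $(\cos2\theta)^{k/2}\le1/2$. So the second singular value of $Z_S^\theta v_\theta^S+Z_S^{-\theta}v_{-\theta}^S$ is at least $\frac12\min(|Z_S^\theta|,|Z_S^{-\theta}|)$.

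By (b), this is at least $1/8$ for half of the sets $S$. Different sets give orthogonal components, so
$$\operatorname{err}(F_{\mu_1},u)\ge\tfrac12\cdot\tfrac12\cdot\tfrac1{64}=\tfrac1{256}\quad\text{for all }u\in\mathcal U_\infty^N.$$
By (a), $B^2\hat e\ge(1/16-0.01)^2-B^2/N$. The two ranges for $\hat e$ are disjoint.

**Distillation.** In both cases $CB^2\operatorname{OPT}(f)\le10^{-4}$. A correct output $u$ thus has $B^2\operatorname{err}(f,u)\le4\cdot10^{-4}$. By (a), $\operatorname{err}(F_\varphi,u)\le0.03^2$, where $\varphi$ is the atom of $\mu_b$. Writing $u^S=\prod_{i\in S}u_i$, we have
$$\operatorname{err}(F_\varphi,u)=n^{-k}\sum_S(Z_S^\varphi)^2\big(1-\langle u^S,v_\varphi^S\rangle^2\big).$$

If at least half of the sets had $\langle u^S,v^S_\varphi\rangle^2\le5/8$, then (b) would make this at least $\frac14\cdot\frac1{16}\cdot\frac38>0.03^2$. So a strict majority have $\langle u^S,v^S_\varphi\rangle^2>5/8$. This cannot hold for both $\varphi=\theta$ and $\varphi=-\theta$, because
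$$\langle u^S,v_\theta^S\rangle^2+\langle u^S,v_{-\theta}^S\rangle^2\le1+(\cos2\theta)^k\le5/4.$$

**Counting queries.** For either task, the output identifies $b$ with probability at least $0.65$ in each case. The transcripts thus have total variation distance at least $0.3$. By Pinsker's inequality, their divergence is at least $0.18$.

A query to $f$ can be answered with at most one query to $Y$. We may assume that the number of queries $T$ is at most $e^s$, and pad to exactly $T$ distinct regular cells.

By Lemma 1 and Cauchy's estimates, $G_{x,y}$ is within $e^42^{-m}$ of its degree-$m$ Taylor polynomial on $[-r,r]$. By Lemma 2, the two covariances of $Y$ differ entrywise by at most $4e^42^{-m}$. Lemma 3 gives
$$0.18\le4e^42^{-m}NT^2,\qquad\text{so}\qquad T\ge\frac{2^{m/2}}{35\sqrt N}.$$
The bounds on $m+1$ complete the proof. $\square$

### A.2 Proof of Proposition 1

First consider one function $u\in\mathcal U_L$. It has a zero, so $|u|\le L$. Put $\psi=u^2-1-(\mathbb Eu^3)u$. Then $\psi$ is orthogonal to $1$ and $u$, and $|\psi|\le3L^2$.

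The range of $u$ contains an interval of length one. On any such interval, the square of a monic quadratic has integral at least $1/180$. Changing variables and using $|u'|\le L$ gives
$$\mathbb E[\psi u^2]=\mathbb E\psi^2\ge\frac1{180L}.$$

Let $t=1/(3L^2\sqrt N)$, so that $e^{\pm t\psi}\le1\pm t\psi+1/N$. For all real $a,b$,
$$\mathbb E\big[e^{-t\psi}(a+bu)^2\big]\le\Big(1+\frac1N\Big)(a^2+b^2)-\frac{tb^2}{180L}\le\Big(1+\frac1N\Big)\big(a^2+e^{-\lambda}b^2\big).$$
This compares two positive semidefinite $2\times2$ matrices, so it is preserved by tensor products. With $W=\sum_i\psi_i(x_i)$, we obtain $\mathbb Ee^{tW}\le e$ and
$$\mathbb E[e^{-tW}g^2]\le e\,\langle g,e^{-\lambda\Lambda}g\rangle\quad\text{for every $g$ in the range of }P_u.$$

Take $g=e^{\lambda\Lambda}P_uf$ and $M=\langle f,g\rangle=\langle g,e^{-\lambda\Lambda}g\rangle$. Since $|f|\le1$,
$$M^2\le(\mathbb E|g|)^2\le\mathbb Ee^{tW}\cdot\mathbb E[e^{-tW}g^2]\le e^2M.$$
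Therefore $e^{\lambda K}\|\Pi_{>K}P_uf\|^2\le M\le e^2$. $\square$

### A.3 Proof of Theorem 2

From here on, constants may depend on $L$, and $N$ is sufficiently large. Put $K=\lceil4\lambda^{-1}\log N\rceil=O(\sqrt N\log N)$.

Fix a uniform $N^{-4}$-net $\mathcal V\subset\mathcal U_L$ with $\log|\mathcal V|=O(N^4)$. Moving to the net changes each $U_i$ by at most $2N^{-4}$ in operator norm. By (2), some $u^*\in\mathcal V^N$ has
$$\operatorname{err}(f,u^*)\le\operatorname{OPT}(f)+2N^{-3}.\tag{4}$$
For sets of features, write $E_A=\prod_{i\in A}E_i$ and $U_J=\prod_{i\in J}U_i$.

#### A.3.1 First lemma

**Lemma 4 (Sampling).** *Let $\mathcal A_u=\sum_tc_tE_{A_t}U_{J_t}$, where the coefficients and sets do not depend on $u$. Suppose $\sum_t|c_t|\le N^{O(m)}$ and $|J_t|\le m$, with $m\ge1$. Then $N^{O(m)}$ non-adaptive queries estimate $\langle f,\mathcal A_uf\rangle$ within $N^{-3}$ for all $u\in\mathcal V^N$ at once, with failure probability at most $N^{-3}$.*

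*Proof.* Terms with $A_t\cap J_t\ne\emptyset$ vanish, so drop them. Draw $t$ with probability proportional to $|c_t|$. Draw $x$ uniformly, and obtain $x'$ by resampling the coordinates in $A_t\cup J_t$. Then
$$\Big(\sum_{t'}|c_{t'}|\Big)\operatorname{sign}(c_t)\,f(x)f(x')\prod_{i\in J_t}u_i(x_i)u_i(x_i')$$
is an unbiased estimate bounded by $N^{O(m)}$. The queries do not depend on $u$. Apply Hoeffding's inequality and a union bound over $\mathcal V^N$. $\square$

#### A.3.2 Second lemma

**Lemma 5 (Removing high orders).** *Let $\ell\ge16\log N$ be an integer. There is $w:\{0,\dots,N\}\to[0,1]$ such that $w(\Lambda)$ is a combination of the $E_A$ with absolute coefficient sum at most $9^\ell+2N+1$, and the following holds. Put*
$$h=w(\Lambda)^{1/2}f,\qquad R=\|\Pi_{\ge2}f\|^2-\|h\|^2,\qquad\operatorname{cost}(u)=\|(I-P_u)h\|^2.$$
*Then $R\ge0$, $\|\Pi_{>5K}h\|^2\le e^{-\ell/4}$, and for all $u\in\mathcal U_L^N$,*
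$$\operatorname{err}(f,u)\le R+\operatorname{cost}(u)\le\operatorname{err}(f,u)+N^{-3}.\tag{5}$$

*Proof.* Let $\rho=(3/4)^{1/K}$. Put $w(0)=w(1)=0$, and $w(j)=\Pr[\operatorname{Bin}(2\ell,\rho^j)\ge\ell]$ for $j\ge2$. Hoeffding's inequality gives $w(j)\ge1-e^{-\ell/4}$ for $2\le j\le K$, and $w(j)\le e^{-\ell/4}$ for $j\ge5K$.

The binomial tail is a polynomial in $\rho^j$ with absolute coefficient sum at most $9^\ell$. Each power $\rho^{a\Lambda}=\prod_i(\rho^aI+(1-\rho^a)E_i)$ is a convex combination of the $E_A$. Setting $w(0)=w(1)=0$ adds at most $2N+1$ to the coefficient sum, because $\Pi_0=E_{[N]}$ and $\Pi_1=\sum_i(E_{[N]\setminus\{i\}}-E_{[N]})$.

Finally, (2) gives
$$R+\operatorname{cost}(u)-\operatorname{err}(f,u)=\sum_{j\ge2}(1-w(j))\|\Pi_jP_uf\|^2.$$
By Proposition 1, this lies between $0$ and $e^{-\ell/4}+e^2N^{-4}\le N^{-3}$. $\square$

#### A.3.3 Proof of the theorem

We may assume $C\le N$. Put $M=5K$ and take $m=\lceil\sqrt{M/(C-1)}\,\rceil$, which is within a constant factor of the value in the theorem. With $T_m$ the Chebyshev polynomial, define
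$$\tau=T_m\Big(\frac{M+1}{M-1}\Big),\qquad p(t)=\frac1{\tau-1}\Big(\tau-T_m\Big(\frac{M+1-2t}{M-1}\Big)\Big).$$
Since $T_m$ is convex on $[1,\infty)$ and $T_m'(1)=m^2$, we have $\tau\ge1+2m^2/M$. Hence $p(0)=0$ and $1\le p\le1+M/m^2\le C$ on $[1,M]$. The coefficients of $p$ and its values on $[0,N]$ have modulus $N^{O(m)}$.

Apply Lemma 5 with $\ell$ a sufficiently large multiple of $m\log N$, and set
$$\Phi(u)=R+\langle h,p(D_u)h\rangle.$$
On orders at most $M$, the operator $p(D_u)$ lies between $I-P_u$ and $C(I-P_u)$, because $D_u\preceq\Lambda$. Higher orders contribute at most $N^{O(m)}e^{-\ell/4}\le N^{-3}$. By (5),
$$\operatorname{err}(f,u)-N^{-3}\le\Phi(u)\le C\big(\operatorname{err}(f,u)+N^{-3}\big)+N^{-3}.$$

Expanding $D_u=\sum_i(I-E_i-U_i)$ puts $\Phi$ in the form required by Lemma 4. Let $\hat u$ minimize its estimate over $\mathcal V^N$, and let $\hat e$ be the minimum. Using (4),
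$$\operatorname{OPT}(f)\le\operatorname{err}(f,\hat u)\le\hat e+2N^{-3}\le C\operatorname{OPT}(f)+7N^{-2}.$$
This solves both tasks. $\square$

### A.4 Proof of Theorem 3

Apply Lemma 5 with $\ell=\lceil16\log N\rceil$, and put $\delta=N^{-3}$. Write $Q_i^v$ for $Q_i$ with modulation $v\in\mathcal V$.

**The algorithm.** Start with $A=\emptyset$ and repeat the following steps.

1. For every $i\notin A$ and $v\in\mathcal V$, estimate $a_i=\|(I-E_i)E_Ah\|^2$ and $b_i(v)=\|Q_i^vE_Ah\|^2$ within $\delta$. Let $\hat u_i$ minimize the estimate $\hat b_i$.
2. If some $i\notin A$ has $\hat b_i(\hat u_i)>\hat a_i/\sqrt K+2\delta$, add one such $i$ to $A$. Otherwise return $\hat u$, with arbitrary elements of $\mathcal V$ for $i\in A$.

There are $O(N^2)$ calls to Lemma 4, each with $m=1$. The number of queries is therefore polynomial, and all estimates are accurate with probability $1-O(1/N)$. Assume that they are. Write $P^*$ and $Q_i^*$ for the projections of $u^*$, and $\hat P$ and $\hat Q_i$ for those of $\hat u$.

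**Removed features.** Let $A$ now be the final set, and put $H=E_Ah$, $y=P^*H$ and $z=H-y$.

Adding $i$ to the current set $A'$ removes the piece $(I-E_i)E_{A'}h$, of squared norm $a_i$. The test in step 2 guarantees $a_i\le\sqrt K\,b_i(u_i^*)$. Moreover, $b_i(u_i^*)$ is at most the error of $P^*$ on that piece. The projections defining these pieces and $H$ are mutually orthogonal, sum to $I$, and commute with every $P_u$. Therefore $\|z\|^2\le\operatorname{cost}(u^*)$ and
$$\operatorname{cost}(\hat u)\le\sqrt K\operatorname{cost}(u^*)+\|(I-\hat P)H\|^2.\tag{6}$$

**Remaining features.** Fix $i\notin A$, and let $P'=\prod_{j\ne i}(I-Q_j^*)$. Write $P'H=y+z_i$, where $z_i=P'Q_i^*H$, and let $H'=(I-P')H=(I-P')z$. Define
$$\alpha=\|(I-E_i)y\|^2,\quad\beta=\|(I-E_i)H'\|^2,\quad\zeta=\|z_i\|^2,\quad X=\|\hat Q_iy\|^2,\quad t=\|\hat Q_iH'\|^2.$$
We claim that
$$X\le12\zeta+36\beta/\sqrt K+32\delta.\tag{7}$$

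Operators on coordinate $i$ commute with $P'$. Hence
$$a_i=\alpha+\zeta+\beta,\qquad b_i(\hat u_i)=\|\hat Q_i(y+z_i)\|^2+t\ge\max(X/2-\zeta,\,0)+t.$$
Let $\sigma$ be the sine of the angle between $\hat u_i$ and $u_i^*$. Then $X=\sigma^2\alpha$. The operator $\hat Q_i-Q_i^*$ has norm $\sigma$ and annihilates functions constant in $x_i$, so $\|Q_i^*H'\|\le\sqrt t+\sigma\sqrt\beta$. The stopping rule and the choice of $\hat u_i$ give, respectively,
$$b_i(\hat u_i)\le(\alpha+\zeta+\beta)/\sqrt K+4\delta,\tag{8}$$
$$b_i(\hat u_i)\le\zeta+(\sqrt t+\sigma\sqrt\beta)^2+4\delta.\tag{9}$$

If $\alpha\le8\beta$, then (8) gives $X\le4\zeta+18\beta/\sqrt K+8\delta$, which implies (7).

If $\alpha>8\beta$, then (9) gives
$$\frac X2\le2\zeta+2\sqrt{\frac{tX\beta}\alpha}+\frac{X\beta}\alpha+4\delta\le2\zeta+\frac X4+\frac{8t\beta}\alpha+4\delta.$$
By (8), $8t\beta/\alpha\le(9\beta+\zeta)/\sqrt K+4\delta$. Substituting proves (7).

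**Summing over features.** The $z_i$ are mutually orthogonal projections of $z$, so the values of $\zeta$ sum to at most $\|z\|^2$. By Lemma 5, the values of $\beta$ sum to at most
$$\langle z,\Lambda z\rangle\le5K\|z\|^2+Ne^{-\ell/4}.$$
For $i\in A$ we have $\hat Q_iy=0$. Thus (7) gives
$$\|(I-\hat P)H\|^2\le2\sum_i\|\hat Q_iy\|^2+2\|z\|^2\le(26+360\sqrt K)\|z\|^2+O(N^{-2}).$$
With (6), this yields $\operatorname{cost}(\hat u)\le400\sqrt K\operatorname{cost}(u^*)+O(N^{-2})$. Finally, (4), (5) and $R\ge0$ give
$$\operatorname{err}(f,\hat u)\le400\sqrt K\operatorname{OPT}(f)+O(N^{-2}).$$
Since $\sqrt K=O(N^{1/4}\sqrt{\log N})$, the theorem follows. $\square$
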